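\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The $R\rho R$ algorithm needs no dilution for noisy random measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $R\rho R$ algorithm for maximum-likelihood quantum tomography can
decrease the likelihood and fail to converge, although this is rarely seen
in practice. We prove that neither happens for sufficiently random
measurements. Let an arbitrary state of large dimension $d$ be measured in
independent Haar-random bases, with a known, fixed, nonzero fraction of
white noise. With high probability, once the number of samples exceeds a
constant times $d$, the undiluted iteration increases the likelihood at
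every state that it does not fix, and it converges to a maximum-likelihood
state from every full-rank start. From the completely mixed state, any fixed
Hilbert--Schmidt accuracy is reached with $O(d)$ samples and $O(\log d)$
iterations. With an extra factor $\log d$ in the sample size, the same holds
for approximate designs of sufficiently high, dimension-independent order.
Monotonicity at all states fails for local Pauli measurements, for finite
data without white noise, and for $o(d)$ samples.
\end{abstract}

\maketitle

\section{Introduction.}

Maximum-likelihood estimation \cite{Hradil} is a standard way of turning
tomographic data into a density matrix. Its output is always a physical
state, and known imperfections of the detector can be included in the model.
The estimate must be found numerically. A popular method is the $R\rho R$
algorithm \cite{LNP,Molina,Lvovsky}, which multiplies the current state on
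both sides by the gradient $R$ of the log-likelihood and renormalizes it.
The method has no parameter to tune and uses only matrix products.

\v{R}eh\'a\v{c}ek, Hradil, Knill and Lvovsky \cite{RHKL} showed that this
iteration can ``overshoot'', that is, lower the likelihood, and that it can
cycle forever. Their remedy was to dilute $R$ with the identity. They also
reported that none of the experimental data studied so far had needed the
remedy. They suggested that it might become necessary in low dimensions, and
they asked in which situations overshoot occurs.

Later guarantees have concerned modified algorithms. Gon\c{c}alves,
Gomes-Ruggiero and Lavor \cite{GGL} chose the dilution by an Armijo search.
Oberender \cite{Oberender} pointed out that the arguments of
Refs.~\cite{RHKL,GGL} lead only to solutions of $R\rho=\rho$, which need not
be maxima. Lin, Cheng and Li \cite{LCL} obtained an $O(k^{-1}\log d)$ error
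bound, for arbitrary data, with a different iteration based on matrix
exponentials. The $R\rho R$ step itself is known to be a gradient or power
step for a factor $A$ of $\rho=AA^\dag$ \cite{Shang,Oberender,Qin}. Factored
gradient descent on random measurements has been analyzed for least-squares
objectives, with small steps and small initial matrices \cite{LMZ,SS}. Those
analyses do not apply to $R\rho R$, whose step length is not at our
disposal. We know of no published proof that the undiluted algorithm is
monotone, or globally convergent, for a tomographically complete measurement
in high dimension.

In this paper we give such a proof for random measurements. Its core is a
dimension-independent bound on the curvature of the likelihood, valid for
every true state and every trial state. For exact data from the uniform
measurement, the bound shows that the full $R\rho R$ step is never too long.
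In the presence of any fixed amount of white noise, it survives both finite
sampling and the replacement of Haar randomness by an approximate design. We
deduce monotonicity, convergence to the global maximum, and an iteration
count logarithmic in the dimension at fixed accuracy. Large dimension alone
is not enough: local Pauli measurements on many qubits admit overshoot for
every fixed dilution. Our results do not cover single-mode homodyne
tomography.

\section{The iterative algorithm for random measurements.}

We work in $\mathbb{C}^d$, $d\ge2$. The Euclidean and Hilbert--Schmidt norms
are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$. Let $\mu$ be
a probability measure on vectors $g\in\mathbb{C}^d$ with
$\int gg^\dag d\mu=\id$. We consider the positive-operator-valued measure
$\Pi(g)\,d\mu(g)$, where
\begin{equation}
\Pi(g)=\eta\,gg^\dag+\nu\id,\qquad \nu=1-\eta,\qquad 0<\eta\le1 .
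\end{equation}
The overall phase of $g$ is irrelevant, and we take it to be uniformly
random. Two kinds of $\mu$ will be used.

The first is the standard complex \emph{Gaussian} measure. It describes
heterodyne detection, with efficiency $\eta$, of one photon shared among $d$
modes. For $\eta=1$ the length of $g$ carries no information, and the
measurement is equivalent to the uniform one.

For the second, call $\mu$ \emph{$m$-scrambling} if $|g|^2=d$ and
\begin{equation}\label{scr}
\Bigl|\frac1{j!}\int|g^\dag u|^{2j}d\mu-1\Bigr|\le\frac1m
\qquad\text{for all unit vectors $u$ and all } j\le m .
\end{equation}
Suppose each copy suffers a fraction $\nu$ of white noise and is then
measured in a fresh random basis. Then $g$ is $\sqrt d$ times the detected
basis vector. For Haar-random bases the normalized moment in
Eq.~(\ref{scr}) equals $\prod_{i<j}(1+i/d)^{-1}$. Hence, for $d\ge m^3$,
both Haar-random bases and unitary $m$-designs of relative error $1/(2m)$
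are $m$-scrambling. For fixed $m$, such designs on $n$ qubits are produced
by circuits of depth $O(\log n)$ \cite{SHH}.

Write $p_\rho(g)=\Tr[\Pi(g)\rho]$. If the true state is $\sigma$, the
outcomes have law $dP=f\,d\mu$ with $f=p_\sigma$. Let $P_N$ be the empirical
law of $N$ independent outcomes. The log-likelihood per sample and its
gradient are
\begin{equation}
L(\rho)=\int\log p_\rho\,dP_N,\qquad R(\rho)=\int\frac{\Pi}{p_\rho}\,dP_N ,
\end{equation}
so that $\Tr[R(\rho)\rho]=1$. By \emph{exact data} we mean that $P_N$ is
replaced by $P$. For exact Gaussian data we write $L_*$ and $R_*$. The
iteration of Ref.~\cite{RHKL} with dilution parameter
$\epsilon\in(0,\infty]$ is
\begin{equation}\label{iter}
\rho_{k+1}\propto(\id+tY_k)\,\rho_k\,(\id+tY_k),\qquad
Y_k=R(\rho_k)-\id,\qquad t=\frac{\epsilon}{1+\epsilon}.
\end{equation}
The undiluted $R\rho R$ algorithm is the case $\epsilon=\infty$, $t=1$.

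\begin{theorem}\label{exact}
Take exact Gaussian data, with any $d$, $\sigma$ and $\eta\in(0,1]$. For
every $\epsilon\in(0,\infty]$, a step from any $\rho>0$ with
$R_*(\rho)\rho\ne\rho$ strictly increases $L_*$. The undiluted iterates from
$\id/d$ converge to $\sigma$. If $\eta<1$, they satisfy
$L_*(\sigma)-L_*(\rho_k)\le(\log d+C)/(2k)$, where $C$ depends only on
$\eta$.
\end{theorem}

Our main result concerns finite data. Put $d_\mu=d$ for the Gaussian measure
and for Haar-random bases, and $d_\mu=d\log d$ otherwise.

\begin{theorem}\label{main}
Let $\eta,\alpha\in(0,1)$. There are constants $m=m(\eta)$ and
$C=C(\eta,\alpha)$ with the following property. Let $d$ and $\sigma$ be
arbitrary, let $\mu$ be Gaussian or $m$-scrambling, and let $N\ge Cd_\mu$.
Then, with probability at least $1-\alpha$, the following hold
simultaneously for every fixed $\epsilon\in(0,\infty]$.
\begin{itemize}
\item[(i)] A step from any state $\rho$ with $R(\rho)\rho\ne\rho$ strictly
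increases $L$.
\item[(ii)] From every $\rho_0>0$, the iterates converge to a state that
maximizes $L$ over all density matrices.
\end{itemize}
\end{theorem}

The maximizer is not assumed to be unique or of full rank, and $N$ may be
far smaller than the number $d^2-1$ of parameters.

\begin{theorem}\label{rate}
There is an absolute constant $p$ with the following property. Let
$\eta,\alpha,\delta\in(0,1)$, and take $m=m(\eta,\delta)$ and
$C=C(\eta,\alpha)$ large enough. Let $d$ and $\sigma$ be arbitrary, let
$\mu$ be Gaussian or $m$-scrambling, and let $N\ge C\delta^{-p}d_\mu$. Then,
with probability at least $1-\alpha$, the undiluted iterates from every
$\rho_0>0$ satisfy
\begin{equation}
|\rho_k-\sigma|\le\delta\qquad\text{for all }\
k\ge C\delta^{-p}\log\frac1{\lambda_{\min}(\rho_0)} .
\end{equation}
\end{theorem}

The exponent $p$ given by the proof is very large, so the content of
Theorem~\ref{rate} is its dependence on $d$. For $\rho_0=\id/d$ and fixed
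$\eta,\alpha,\delta$, it gives $O(\log d)$ iterations.

\section{The curvature of the likelihood.}\label{curvsec}

Write $\rho=AA^\dag$ with $A$ a $d\times d$ matrix, $|A|=1$, and regard $L$
as a function on this sphere. Put $Y=R(\rho)-\id$ and $z=|YA|^2$. Since
$\Tr Y\rho=0$, the matrix $YA$ is orthogonal to $A$, and the gradient of $L$
on the sphere is $2YA$. The step (\ref{iter}) reads
\begin{equation}\label{step}
A'=\frac{(\id+tY)A}{\sqrt{1+t^2z}} .
\end{equation}
It follows the great circle in the gradient direction through the angle
$\phi=\arctan(t\sqrt z)$.

We say that $L$ has \emph{margin} $a\in[0,1]$ if
\begin{equation}\label{margin}
\frac{d^2}{dx^2}L(A\cos x+HA\sin x)\Big|_{x=0}\ge-2(2-a)
\end{equation}
for all unit $A$ and all Hermitian $H$ with $\Tr\rho H=0$ and
$\Tr\rho H^2=1$. When $\eta=1$ we consider only invertible $A$. In the
settings of our theorems $R>0$, so $\id+xY$ is invertible for $0\le x\le1$.
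Consequently, at every point $\tilde A$ of the arc from $A$ to $A'$, the
unit tangent has the form $H\tilde A$ with $H$ Hermitian. Thus
Eq.~(\ref{margin}) applies along the whole arc, and Taylor's formula gives
\begin{equation}\label{gain}
L(A')-L(A)\ge2\phi\sqrt z-(2-a)\phi^2
=a\phi\sqrt z+(2-a)\phi(\sqrt z-\phi).
\end{equation}
This is positive whenever $z>0$, even for $a=0$. Monotonicity therefore
follows from a margin, which the next inequality will provide.

\begin{lemma}\label{key}
Let $\eta=1$, let $\sigma$ and $\rho>0$ be states, and let $H$ be Hermitian
with $\Tr\rho H=0$. Then
\begin{equation}\label{keyeq}
\frac12\frac{d^2}{dx^2}L_*\bigl((\id+xH)\rho(\id+xH)\bigr)\Big|_{x=0}
\ge-\Tr\rho H^2 .
\end{equation}
\end{lemma}

\emph{Proof.} Since $L_*$ is linear in $\sigma$, we may take
$\sigma=\psi\psi^\dag$. Let $v$ be a complex Gaussian vector of covariance
$\rho$, independent of $g$, and write
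$\langle X\rangle=v^\dag Xv/|v|^2$. A standard exponential variable $W$ has
$\E\log W=-\gamma_E$ and $\E W\log W=1-\gamma_E$, where $\gamma_E$ is
Euler's constant. Hence
$\log g^\dag\rho g=\E_v\log|g^\dag v|^2+\gamma_E$. Multiplying by
$g^\dag\sigma g$ and averaging over $g$ first, we obtain
\begin{equation}\label{dual}
L_*(\rho)=\E\bigl[\log|v|^2+\langle\sigma\rangle\bigr].
\end{equation}
This holds for unnormalized $\rho$ too. Replace $v$ by $(\id+xH)v$ and
expand to second order. The left side of Eq.~(\ref{keyeq}) becomes
\begin{equation}
\E\Bigl[\langle H^2\rangle(1-\langle\sigma\rangle)-2\langle H\rangle^2
+\frac{|\psi^\dag(H-2\langle H\rangle)v|^2}{|v|^2}\Bigr].
\end{equation}
It is therefore enough to show that
\begin{equation}
\Phi=\Tr\rho H^2+\E[\langle H^2\rangle(1-\langle\sigma\rangle)]
-2\E\langle H\rangle^2\ge0 .
\end{equation}

Work in an eigenbasis $e_k$ of $\rho$, with eigenvalues
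$r_1\ge r_2\ge\dots$. For $s>0$ put $G=(\id+s\rho)^{-1}$ and $K=\id-G$,
with eigenvalues $G_k$ and $K_k$, and put $\kappa=\Tr K$. Define
\begin{equation}
\I[F]=\int_0^\infty F(s)\det G\,\frac{ds}s,\qquad a_{ik}=\I[K_iK_k].
\end{equation}
The identity $|v|^{-4}=\int_0^\infty se^{-s|v|^2}ds$ and Wick's rule give
\begin{equation}\label{wick}
\E[\langle X\rangle\langle X'\rangle]=\I[\Tr XK\,\Tr X'K+\Tr XKX'K].
\end{equation}
Set $h_k=|He_k|$ and $M=\sum_{k\ge2}K_kh_k^2$, so that
$\Tr KH^2=K_1h_1^2+M$. We treat the three terms of $\Phi$ separately.

For the middle term, Eq.~(\ref{wick}) gives
\begin{equation}\label{t1}
\E[\langle H^2\rangle(1-\langle\sigma\rangle)]
=\I\bigl[(\kappa-\psi^\dag K\psi)\Tr KH^2+\Tr K^2H^2-|HK\psi|^2\bigr].
\end{equation}

For the last term, let $y=K_1/r_1$. The numbers $K_k-yr_k$ lie in $[0,K_k]$,
vanish for $k=1$, and sum to $\kappa-y$. Since $\Tr\rho H=0$, we have
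$\Tr HK=\sum_{k\ge2}H_{kk}(K_k-yr_k)$. The Cauchy--Schwarz inequality then
gives $(\Tr HK)^2\le(\kappa-y)M$, and also $\Tr HKHK\le\Tr K^2H^2$. Thus
\begin{equation}\label{t2}
\E\langle H\rangle^2\le\I[(\kappa-y)M+\Tr K^2H^2].
\end{equation}

For the first term, integrate the $s$-derivative of $(1+s)G_k\det G$ and use
$\kappa/s=1-\Tr\rho K$. This yields
\begin{equation}
r_k=\I\bigl[K_k(\kappa-\Tr\rho K)+(1+1/s)K_k^2\bigr].
\end{equation}
Integrating the derivative of $K_1\det G$ gives
$\I[K_1G_1]=\I[\kappa K_1]$. Since $\kappa\ge y$, it follows that
$\I[K_1^2/s]=r_1\I[\kappa K_1]\ge\I[K_1^2]$. Together with
$\Tr\rho K\le K_1$, this shows that
\begin{equation}\label{t3}
\Tr\rho H^2\ge\I\bigl[(\kappa-K_1)\Tr KH^2+\Tr K^2H^2+K_1^2h_1^2\bigr].
\end{equation}
Combining Eqs.~(\ref{t1}), (\ref{t2}) and (\ref{t3}), we find
\begin{equation}\label{t4}
\Phi\ge\I\bigl[(2\kappa-\psi^\dag K\psi)K_1h_1^2
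+(2y-K_1-\psi^\dag K\psi)M-|HK\psi|^2\bigr].
\end{equation}

We need one scalar estimate. With $r=r_2/r_1$, we claim that
\begin{equation}\label{ratio}
a_{2k}\le(\tfrac14+\sqrt r)\,a_{1k}\qquad\text{for all }k.
\end{equation}
This is clear for $r=1$, so let $r<1$ and substitute $x=sr_1$. The ratio
$a_{2k}/a_{1k}$ is the mean of the increasing function
$K_2/K_1=r(1+x)/(1+rx)$. The mean is taken under a density proportional to
$x(1+x)^{-2}(1+rx)^{-1}$ times the decreasing function
$G_k\prod_{j\ge3}G_j$. By Chebyshev's integral inequality, deleting the
decreasing factor can only raise the mean. The remaining integrals are
elementary and give
\begin{equation}
\frac{a_{2k}}{a_{1k}}\le\frac{1-r+r\log r}{r-1-\log r}.
\end{equation}
With $\tau=\sqrt r$, the right side is at most $\frac14+\tau$ exactly when
\begin{equation}
F(\tau)=-2\log\tau-\frac{(1-\tau^2)(\tau+5/4)}{(\tau+1/2)^2}\ge0 .
\end{equation}
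This holds because $F(1)=0$ and, on $(0,1]$,
\begin{equation}
F'(\tau)=-\frac{2(1-\tau)(4\tau^3+2\tau^2+1-\tau)}{\tau(2\tau+1)^3}\le0 .
\end{equation}

To finish, put $q=1-|\psi_1|^2$ and
$S=\I[K_1M]=\sum_{k\ge2}a_{1k}h_k^2$. We have
$|HK\psi|\le|\psi_1|K_1h_1+\sum_{k\ge2}|\psi_k|K_kh_k$. Squaring, and using
Cauchy--Schwarz and $a_{1k}\le a_{12}$ for $k\ge2$, we get
\begin{equation}
\I[|HK\psi|^2]\le\I[(1-q)K_1^2h_1^2+qK_2M]+2h_1\sqrt{q(1-q)a_{12}S}.
\end{equation}
Insert this into Eq.~(\ref{t4}), together with the bounds
$\kappa\ge K_1+K_2$, $y\ge(1+r)K_1$ and
$\psi^\dag K\psi\le(1-q)K_1+qK_2$. Inside $\I$, the coefficient of $h_1^2$
is then at least $2K_1K_2$, and that of $M$ is at least $(2r+q)K_1-2qK_2$.
By Eq.~(\ref{ratio}),
\begin{align}
\Phi&\ge2a_{12}h_1^2-2h_1\sqrt{q(1-q)a_{12}S}
+\bigl(2r+\tfrac q2-2q\sqrt r\bigr)S\nonumber\\
&=2\Bigl(h_1\sqrt{a_{12}}-\tfrac12\sqrt{q(1-q)S}\Bigr)^2
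+2\bigl(\sqrt r-\tfrac q2\bigr)^2S\ge0 .
\end{align}
This proves the lemma. $\square$

We now deduce that \emph{$L_*$ has margin $\nu$} for every $\eta\in(0,1]$.
On the sphere, $L_*$ agrees with
$\ell(A)=\E[f\log(\nu+\eta|g^\dag A|^2)]$. We claim that, for
$\Tr\rho H=0$,
\begin{equation}\label{line}
\frac12\frac{d^2}{dx^2}\ell(A+xHA)\Big|_{x=0}
=\E\Bigl[f\Bigl(\frac{\eta\,g^\dag H\rho Hg}{p_\rho}
-\frac{2\eta^2(\operatorname{Re}g^\dag H\rho g)^2}{p_\rho^2}\Bigr)\Bigr]
\ge-\eta\Tr\rho H^2 .
\end{equation}
For $\eta=1$ this is Lemma~\ref{key}. For $\eta<1$ and $\rho>0$, apply the
lemma in dimension $d+n$ to $\eta\rho\oplus(\nu/n)\id$,
$\eta\sigma\oplus(\nu/n)\id$ and $H\oplus0$. This gives the inequality in
Eq.~(\ref{line}) with the constant $\nu$ in $f$ and $p_\rho$ multiplied by
the mean of $n$ independent exponential variables. That mean tends to $1$,
and each of its positive and negative moments is bounded for large $n$, so
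we may let $n\to\infty$. Singular $\rho$ follow by continuity. Passing from
the straight line to the great circle subtracts
$2\E[f\eta|g^\dag A|^2/p_\rho]\le2$ from the second derivative. The left
side of Eq.~(\ref{margin}) is thus at least $-2\eta-2=-2(2-\nu)$.

\emph{Proof of Theorem~\ref{exact}.} Monotonicity follows from
Eq.~(\ref{gain}). For convergence we adapt the relative-entropy argument for
classical multiplicative iterations \cite{Cover,LCL}. Put
$\mathcal D(\rho)=L_*(\sigma)-L_*(\rho)$. The variable $f-p_\rho$ is a linear
combination of independent centered exponential variables. It has variance
$\eta^2|\rho-\sigma|^2$, and its fourth moment is at most nine times the
squared variance. H\"older's inequality gives
$\E|f-p_\rho|\ge\eta|\rho-\sigma|/3$, so Pinsker's inequality yields
\begin{equation}\label{pinsker}
\mathcal D(\rho)\ge\eta^2|\rho-\sigma|^2/18 .
\end{equation}
By phase symmetry, the iterates from $\id/d$ and the matrices $R_*(\rho_k)$
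are diagonal in an eigenbasis of $\sigma$. Jensen's inequality for the
probability measures $\Pi_{ii}\,d\mu$ gives
$\Tr\sigma\log R_*(\rho_k)\ge\mathcal D(\rho_k)$. Hence an undiluted step
lowers $\Tr\sigma(\log\sigma-\log\rho_k)$ by at least
$2\mathcal D(\rho_k)-z_k$. This relative entropy is nonnegative and is
initially at most $\log d$. By monotonicity,
\begin{equation}
2k\,\mathcal D(\rho_k)\le\log d+\sum_{l<k}z_l .
\end{equation}
The gains (\ref{gain}) are summable, so $z_l\to0$ and
$\mathcal D(\rho_k)\to0$. If $\eta<1$, then $\|R_*\|\le2/\nu$, which bounds
both $z_l$ and the total gain. Equation~(\ref{gain}) with $a=\nu$ then gives
$\sum_lz_l\le C(\eta)$. $\square$

\section{Finite data sets.}

The margin has to hold at every state. A direct covering of the state space
would cost of order $d^2$ samples. We avoid this by writing the likelihood
of a mixed state as an exact average over single vectors.

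\begin{lemma}\label{conc}
Let $\eta,\alpha,\zeta\in(0,1)$. There are $m=m(\eta,\zeta)$ and
$C=C(\eta,\alpha)$ with the following property. If $\mu$ is Gaussian or
$m$-scrambling and $N\ge C\zeta^{-6}d_\mu$, then with probability at least
$1-\alpha$,
\begin{equation}\label{close}
\|R(\rho)-R_*(\rho)\|\le\zeta,\qquad
\Bigl|\frac{d^2}{dx^2}(L-L_*)(A\cos x+B\sin x)\Big|_{x=0}\Bigr|\le\zeta
\end{equation}
for all states $\rho$ and all orthonormal matrices $A,B$.
\end{lemma}

\emph{Proof.} Constants in this proof depend only on $\eta$, and we take
$m\ge3$. Let $\lambda=\eta/\nu$, and for $y\in\mathbb C=\mathbb R^2$ define
$\Lambda(y)=\int_0^\lambda(1-e^{-s|y|^2})\,ds/s$. All derivatives of
$\Lambda$ of positive order are bounded. For a standard complex Gaussian
vector $\xi$,
\begin{equation}
\frac1{p_\rho(g)}=\frac1\nu\,\E_\xi e^{-\lambda|g^\dag A\xi|^2},\qquad
\log p_\rho(g)=\log\nu+\E_\xi\Lambda(g^\dag A\xi).
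\end{equation}
With $y=g^\dag A\xi$ and $y'=g^\dag B\xi$, the second derivative of
$\log p_\rho(g)$ along the great circle is
$\E_\xi\{\Lambda''(y)[y',y']-2(1-e^{-\lambda|y|^2})\}$. Therefore both
$w^\dag(R-R_*)w$, for a unit vector $w$, and the second derivative in
Eq.~(\ref{close}) are $\xi$-averages of fixed finite linear combinations of
terms
\begin{equation}
\Delta(v,w)=\int Q(g^\dag w)\,\varphi(g^\dag v)\,d(P_N-P_*) .
\end{equation}
Here $P_*$ is the Gaussian outcome law, $v=A\xi$, and $w=B\xi$ in the second
case. The function $\varphi$ is $1$-Lipschitz with $|\varphi|\le1$, and $Q$
is either $1$ or a real quadratic form with $|Q(y)|\le|y|^2$. For $V\ge1$,
let $\Delta_V$ be the supremum of $|\Delta(v,w)|$ over these finitely many
pairs $(Q,\varphi)$ and over $|v|\le V$, $|w|=1$.

Let $\omega=\|\int gg^\dag d(P_N-P)\|$. H\"older's inequality and
Eq.~(\ref{scr}) give $\|\int gg^\dag dP\|\le3$ and
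$\int|g^\dag w|^4dP\le8$ for unit $w$. The standard covariance estimates
state that $\E\omega\le C\sqrt{d_\mu/N}$ for $N\ge d_\mu$. We use Rudelson's
estimate when $|g|^2=d$, and the subgaussian estimate in the Gaussian and
Haar cases \cite{Rudelson,Vershynin}. When $\omega\le1$, we have
$|\Delta(v,w)|\le C(1+|w|^2)$ for all $v$. Since
$\E_\xi[(1+|B\xi|^2)|A\xi|]\le3$, both errors in Eq.~(\ref{close}) are then
at most $C(\Delta_V+1/V)$. Take $V$ to be a large constant times $1/\zeta$.
It remains to make $\Delta_V$ a small multiple of $\zeta$. We split
$P_N-P_*$ into $P_N-P$ and $P-P_*$.

For the first part, let $y_T$ be the radial truncation of $y$ at modulus
$T\ge1$. The function $(y,y')\mapsto Q(y'_T)\varphi(y)$ has Lipschitz
constant at most $CT^2$. For any $L_0$-Lipschitz $F$, symmetrization and the
vector-contraction inequality \cite{Maurer} give
\begin{equation}
\E\sup_{|v|\le V,\,|w|=1}\Bigl|\int F(g^\dag v,g^\dag w)\,d(P_N-P)\Bigr|
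\le CL_0V\sqrt{d/N},
\end{equation}
because $\int|g|^2dP\le d+1$. The truncation error is at most
$|y'|^2-|y'_T|^2$, where $y'=g^\dag w$. Its $P$-mean is at most $8/T^2$. Its
$P_N$-mean exceeds this by at most $\omega$ plus the sampling error of the
Lipschitz function $|y'_T|^2$. The expected contribution of $P_N-P$ to
$\Delta_V$ is therefore at most
\begin{equation}
C\bigl(T^2V\sqrt{d/N}+T^{-2}+\sqrt{d_\mu/N}\bigr).
\end{equation}
Take $T^2$ to be a large constant times $1/(\alpha\zeta)$. For
$N\ge C(\eta,\alpha)\zeta^{-6}d_\mu$, Markov's inequality gives the required
bound, together with $\omega\le1$, with probability at least $1-\alpha$.

The second part vanishes in the Gaussian case. Otherwise, for fixed $V$, it
tends to zero as $m\to\infty$, uniformly in $d,\mu,\sigma,v,w$. To see this,
take $\sigma=\psi\psi^\dag$ by linearity. The integrand $fQ\varphi$ depends
only on the projection of $g$ onto the span of $\psi,v,w$. Along any
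sequence with $m\to\infty$, pass to a subsequence on which the dimension of
this span is constant and the coordinates of $\psi,v,w$ in an orthonormal
basis of it converge. By Eq.~(\ref{scr}), phase invariance and the method of
moments, every linear functional of the projection converges to the
corresponding Gaussian variable. Hence the projection converges in law to a
standard Gaussian vector. The integrand is continuous and has at most
quartic growth, while sixth moments are bounded. So the difference of the
integrals tends to zero. $\square$

Theorem~\ref{main}(i) now follows. Apply Lemma~\ref{conc} with $\zeta=\nu$.
Since $L_*$ has margin $\nu$, the empirical likelihood $L$ has margin
$\nu/2$, and Eq.~(\ref{gain}) gives, for every state and every $\epsilon$,
\begin{equation}\label{gainN}
L(\rho_{k+1})-L(\rho_k)\ge\frac\nu2\sqrt{z_k}\,\arctan(t\sqrt{z_k}).
\end{equation}
Theorem~\ref{main}(ii) is proved in Appendix~\ref{appA}, and
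Theorem~\ref{rate} in Appendix~\ref{appB}.

\section{Examples}

The following examples show that none of the three hypotheses of
Theorem~\ref{main}(i) (scrambling, noise and sample size) can be dropped.

First, measure each of $n$ qubits in a random Pauli basis, with any
$\eta\in(0,1)$ and exact data. Let
$\rho(x)=x|0^n\rangle\langle0^n|+(1-x)|1^n\rangle\langle1^n|$ and
$\sigma=\rho(1/3)$. This is a many-qubit version of the counterexample in
Ref.~\cite{RHKL}. By symmetry under phase flips, $R$ is diagonal, so a step
maps $\rho(x)$ to some $\rho(x')$. As $n\to\infty$, the outcome laws of
$|0^n\rangle$, of $|1^n\rangle$ and of the white noise become mutually
singular. For fixed $x\in(0,1)$ the ratio $f/p_\rho$ is bounded, so
\begin{equation}
\frac{x'}{1-x'}\to\frac x{1-x}
\left(\frac{1-t\eta+t\eta/(3x)}{1-t\eta+2t\eta/(3-3x)}\right)^2 .
\end{equation}
The change of $L$ tends to
$\frac\eta3\log\frac{x'}x+\frac{2\eta}3\log\frac{1-x'}{1-x}$. For small $x$,
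the limit of $1-x'$ is of order $x$, and this change equals
$\frac\eta3\log x+O(1)<0$. Thus every fixed dilution overshoots at some
state once $n$ is large.

Second, take ideal Gaussian measurements ($\eta=1$) with $d\ge3$ fixed,
$\sigma=\id/d$ and $N\to\infty$. Let $E$ be the projector onto the first
outcome vector, and put $\rho^\perp=(\id-E)/(d-1)$. Start from
$\rho=(1-N^{-3})\rho^\perp+N^{-3}E$, with $A=\sqrt\rho$. The first outcome
contributes $\sqrt N\,E$ to $RA$. The others contribute a matrix of norm at
most $N^{-1}\sum_{j\ge2}|g_j|/\sqrt{p_\rho(g_j)}$, which stays bounded almost
surely. So the undiluted iterate $\rho'$ tends to $E$. The law of large
numbers gives $\liminf L(\rho)\ge L_*(\rho^\perp)$ and
$\limsup L(\rho')\le L_*(E)$. By Eq.~(\ref{dual}) and strict concavity of
the logarithm, $L_*(E)<L_*(\rho^\perp)$. Without noise, large finite data
sets therefore admit overshoot, although exact data do not.

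Third, take Gaussian measurements with $\eta\in(0,1)$, $\sigma=\id/d$, and
$N=o(d)$ a multiple of $3$. Let $Z$ be the $N\times d$ matrix with rows
$g_j^\dag$. Then $ZZ^\dag/d\to\id$ in operator norm, in probability. Choose
a probability vector $(x_j)$ proportional to $(2,2,1,2,2,1,\dots)$, and let
$\rho=AA^\dag$ with
$A\propto Z^\dag(ZZ^\dag)^{-1}\operatorname{diag}(\sqrt{x_j})$. Uniformly in
$j$, we have $p_\rho(g_j)=\eta\,d\,x_j(1+o(1))\to\infty$, so the noise term
is negligible. Computing the row norms of $ZRA$ shows that an undiluted step
replaces $x_j$ by a multiple of $1/x_j$, up to factors $1+o(1)$. The change
of $L$ tends to $\frac13\log(125/128)<0$. Hence the linear sample size in
Theorem~\ref{main}(i) is optimal.

In summary, for sufficiently random measurements with a fixed amount of
white noise, the original $R\rho R$ algorithm is, with high probability,
monotone and convergent from every full-rank state, using a number of samples
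nearly linear in $d$. For ideal detectors and finite data, we do not know
whether the particular trajectory starting at $\id/d$ typically avoids
overshoot.

\appendix

\section{Convergence to the maximum}\label{appA}

Monotonicity does not by itself exclude convergence to a spurious fixed
point. We exclude it by following a vector backward in time, using an
elementary cone estimate.

\begin{lemma}\label{cone}
Let $B\ge0$ commute with a projector $E$. Suppose that $B\ge b$ on the range
of $E$ and $B\le b-h$ on the range of $E^\perp=\id-E$, where $0<h\le b$. Let
$0<\gamma\le1$. If $|Eu|\ge\gamma|E^\perp u|$ and
$|u'-Bu|\le\frac14\gamma h|u|$, then $|Eu'|\ge\gamma|E^\perp u'|$ and
$|Eu'|\ge(b-h/2)|Eu|$.
\end{lemma}

\emph{Proof.} We have $|u|\le2|Eu|/\gamma$, so $|u'-Bu|\le\frac h2|Eu|$.
Therefore $|Eu'|\ge(b-h/2)|Eu|\ge\gamma|E^\perp u'|$. $\square$

We now prove Theorem~\ref{main}(ii), assuming Eq.~(\ref{gainN}). The values
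$L_k=L(\rho_k)$ increase to a limit $L_\infty$, and $z_k\to0$. If some $z_k$
vanishes, the sequence is constant from then on. Otherwise we use the
argument of Ref.~\cite{AMA}. Since $\nu>0$, the function $L$ is real
analytic on the compact sphere. The \L{}ojasiewicz inequality therefore
provides $C$ and $\chi\in(0,1)$ such that
$(L_\infty-L_k)^\chi\le C\sqrt{z_k}$ for all large $k$. By
Eq.~(\ref{gainN}),
\begin{equation}
|A_{k+1}-A_k|\le\arctan(t\sqrt{z_k})
\le\frac{2C}\nu\,\frac{L_{k+1}-L_k}{(L_\infty-L_k)^\chi},
\end{equation}
which is summable. In either case $A_k\to A_\infty$, and
$R_\infty=R(\rho_\infty)$ satisfies $R_\infty A_\infty=A_\infty$.

Write Eq.~(\ref{step}) as $A_{k+1}=B_kA_k$. The matrices $B_k$ are positive
definite, so all $A_k$ are invertible. Moreover,
$B_k\to B=\id+t(R_\infty-\id)$. Suppose the largest eigenvalue $b$ of $B$
exceeds $1$. Let $E$ be its spectral projector and let $b-h$ be the next
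eigenvalue. Since $1$ is an eigenvalue, $b-h/2>1$. Choose $k_0$ so that
$\|B_k-B\|\le h/4$ for $k\ge k_0$, and let $u=Eu$ be a unit vector. Repeated
use of Lemma~\ref{cone} with $\gamma=1$ gives
\begin{equation}
1\ge|A_k^\dag u|=|A_{k_0}^\dag B_{k_0}\cdots B_{k-1}u|
\ge\sqrt{\lambda_{\min}(\rho_{k_0})}\,(b-h/2)^{k-k_0},
\end{equation}
which is impossible for large $k$. Hence $R_\infty\le\id$. By concavity,
$L(\rho)-L(\rho_\infty)\le\Tr R_\infty\rho-1\le0$ for every state $\rho$.
$\square$

\section{Number of iterations}\label{appB}

Here we prove Theorem~\ref{rate}. The constants $c,C>0$ depend only on
$\eta$. Let $t=1$, and assume Eq.~(\ref{close}) with a small $\zeta$ to be
chosen below. Write $R_k=R(\rho_k)$ and
$\lambda_k=\lambda_{\min}(\rho_k)$. The plan is to show that $\lambda_k$
can decay only slowly, whereas a long stay away from $\sigma$ would force it
to be very small.

Since $\|R\|\le C$, Eq.~(\ref{gainN}) gives $\sum_kz_k\le C$. For
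$\zeta\le\tau\le1$, call step $k$ \emph{$\tau$-slow} if $z_k\le\tau^2$. All
but $C/\tau^2$ steps are $\tau$-slow.\emph{Action of $R$ on weakly populated vectors.} For a state $\rho$, put
$\theta=\E[f/p_\rho]$ and $\beta=\eta^2\E[1/p_\rho]$, with Gaussian
expectations. Then $\nu\le\theta\le1/\nu$ and $\eta^2\le\beta\le1/\nu$. Let
$G=(\id+s\eta\rho)^{-1}$ and $W(s)=e^{-s\nu}\det G\ge e^{-s}$. Wick's rule
gives $\theta=\int W(\nu+\eta\Tr\sigma G)\,ds$, $\beta=\eta^2\int W\,ds$, and
\begin{equation}
R_*=\nu\theta\,\id+\eta\int_0^\infty
W\bigl[(\nu+\eta\Tr\sigma G)G+\eta G\sigma G\bigr]ds\ \ge\ \nu^2\id .
\end{equation}
Since $|(\id-G)u|\le s|A^\dag u|$, it follows that
\begin{equation}\label{first}
R_*u=\theta u+\Gamma\sigma u+O(|A^\dag u|),\qquad
\Gamma=\eta^2\int WG\,ds\ge c\,\id .
\end{equation}
At a $\tau$-slow step, $|(R_*-\id)A|\le2\tau$. Applying $A^\dag$ to
Eq.~(\ref{first}) then shows that
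$|A^\dag\Gamma\sigma u|\le C(|A^\dag u|+\tau|u|)$. Also,
$(\beta-\Gamma)\Gamma^{-1}$ is a matrix of norm at most $C$ times $\rho$. So
we may replace $\Gamma$ by $\beta$:
\begin{equation}\label{action}
|R_ku-(\theta_k+\beta_k\sigma)u|\le C(|A_k^\dag u|+\tau|u|).
\end{equation}
The same bound holds for $R_*(\rho_k)$.

\emph{A lower bound on $\theta$.} We claim that, at a $\tau$-slow step,
\begin{equation}\label{theta}
\theta\ge1-C\tau^{1/4}.
\end{equation}
Assume $\theta\le1$. Let $J$ project onto the eigenvalues of $\rho$ above
$\tau$, so that $\|(R_*-\id)J\|\le2\sqrt\tau$. Let $\tilde f$ and $\tilde p$
be the conditional expectations of $f$ and $p_\rho$ given $Jg$. Then
$\tilde p\ge\nu$ and $\E(p_\rho-\tilde p)^2\le\tau$. Hence
$\theta=\E[\tilde f/\tilde p]+O(\sqrt\tau)$, and
\begin{equation}
\E\frac{\tilde f^2}{\tilde p}=\E\frac{f\tilde f}{p_\rho}+O(\sqrt\tau)
=\Tr(J\sigma JR_*)+\theta\Tr\sigma J^\perp+O(\sqrt\tau)\le1+C\sqrt\tau .
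\end{equation}
By Cauchy--Schwarz,
$(\E[\tilde f/\tilde p]-1)^2\le\nu^{-1}(\E[\tilde f^2/\tilde p]-1)$. This
proves Eq.~(\ref{theta}).

\emph{Slow decay of the smallest eigenvalue.} Let $u$ be a unit eigenvector
of $\rho_{k+1}$ for $\lambda_{k+1}$. Then
\begin{equation}
(1+z_k)\lambda_{k+1}=|A_k^\dag R_ku|^2\ge\lambda_k|R_ku|^2 .
\end{equation}
For $\zeta\le\nu^2/2$ this gives $\lambda_{k+1}\ge c\lambda_k$ at every step.
Suppose that step $k$ is $\zeta$-slow and $\lambda_{k+1}\le\zeta^2$. Then
$|A_k^\dag u|\le3\zeta$, and Eqs.~(\ref{action}) and (\ref{theta}) give
$\lambda_{k+1}\ge(1-C\zeta^{1/4})\lambda_k$. Multiply these bounds from the
last time at which $\lambda_l>\zeta^2$, or from time $0$ if there is none.
For small $\zeta$ we obtain
\begin{equation}\label{floor}
\log\frac1{\lambda_k}\le\log\frac1{\lambda_0}+C\zeta^{-2}+Ck\zeta^{1/4}.
\end{equation}

\emph{An unstable direction.} Suppose that $|\rho_n-\sigma|>\delta$. The
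gradient of $L-L_*$ is $R-R_*$, so $L-L_*$ varies by at most $2\zeta$ over
the state space. Let $\zeta\le c\delta^2$. Concavity of $L_*$, monotonicity
of $L$ and Eq.~(\ref{pinsker}) imply that
\begin{equation}\label{gap}
\Tr\sigma(R_*(\rho_k)-\id)\ge\mathcal D(\rho_k)\ge\eta^2\delta^2/20
\qquad(k\le n).
\end{equation}
Set $\gamma=c_1\delta^2$ and $\tau=c_2\gamma^8$, where $c_1$ and then $c_2$
are small constants. At a $\tau$-slow step, the bound on $(R_*-\id)J$ and
Eq.~(\ref{action}) show that the left side of Eq.~(\ref{gap}) is at most
\begin{equation}
(\theta-1)\Tr\sigma J^\perp+\beta\|J^\perp\sigma J^\perp\|+C\sqrt\tau .
\end{equation}
Therefore $J^\perp\ne0$, and at least one of the following holds:
\begin{equation}
\text{(a)}\ \ \theta\ge1+\gamma,\qquad\qquad
\text{(b)}\ \ \|J^\perp\sigma J^\perp\|\ge\gamma .
\end{equation}

If $n\ge C/\tau^2$, the first $n$ steps contain $2w+1$ consecutive
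$\tau$-slow steps, with $w\ge c\tau^2n$. If (b) holds at one of the last
$w+1$ of these, call that step $k$ and choose a unit vector $u_k$ in the
range of $J^\perp$ with $u_k^\dag\sigma u_k\ge\gamma$. Otherwise (a) holds at
all of the last $w+1$ steps. In that case let $k$ be the last one, and choose
any unit vector $u_k$ in the range of $J^\perp$. For $k-w\le l<k$, define
$u_l=R_lu_{l+1}/\sqrt{1+z_l}$. Then
\begin{equation}\label{const}
|A_l^\dag u_l|=|A_k^\dag u_k|\le\sqrt\tau,
\end{equation}
and $|A_l^\dag u_{l+1}|\le\sqrt{2\tau}+\tau|u_{l+1}|$. As long as
$|u_{l+1}|\ge\gamma$, Eq.~(\ref{action}) gives
\begin{equation}\label{back}
|u_l-(\theta_l+\beta_l\sigma)u_{l+1}|\le C\sqrt{c_2}\,\gamma^3|u_{l+1}| .
\end{equation}

In case (a), this yields $|u_l|\ge(1+\gamma/2)|u_{l+1}|$.

In case (b), note that $\sigma$ has at most $4/\gamma$ eigenvalues in
$[\gamma/4,\gamma/2]$. This interval therefore contains a spectral gap of
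length $\gamma^2/20$. Let $E$ be the spectral projector of $\sigma$ above the
gap. Then $|Eu_k|^2\ge\gamma/2\ge\gamma^2$. By Eq.~(\ref{back}),
Lemma~\ref{cone} applies inductively with $B=\theta_l+\beta_l\sigma$ and
$h=\beta_l\gamma^2/20$. Together with Eq.~(\ref{theta}), it gives
\begin{equation}
|Eu_l|\ge(\theta_l+\beta_l\gamma/4)|Eu_{l+1}|\ge(1+c\gamma)|Eu_{l+1}| .
\end{equation}

In both cases the condition $|u_l|\ge\gamma$ persists, and
$|u_{k-w}|\ge\gamma(1+c\gamma)^w$. Since $\sqrt\tau\le\gamma$,
Eq.~(\ref{const}) implies
\begin{equation}
\log\frac1{\lambda_{k-w}}\ge c\gamma\tau^2n .
\end{equation}
Finally, choose $\zeta=c_3(\gamma\tau^2)^4$ with $c_3$ small. Comparison with
Eq.~(\ref{floor}) gives
\begin{equation}
n\le\frac C{\gamma\tau^2}\Bigl(\log\frac1{\lambda_0}+\zeta^{-2}\Bigr).
\end{equation}
Up to constants, $\gamma$, $\tau$ and $\zeta$ are fixed powers of $\delta$,
and $\log(1/\lambda_0)\ge\log2$. Together with Lemma~\ref{conc}, this proves
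Theorem~\ref{rate}. $\square$

\end{document}
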